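\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\law}{\mathrm{law}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\hZ}{\widehat Z}

\title{Sharp Polynomial-Time Guarantees for Langevin Monte Carlo\\ in the Nonconvex Setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a density $p^*=e^{-U}/Z$ whose potential $U$ is $L$-smooth, and $m$-strongly convex at
distances larger than $R$. Convergence guarantees for Langevin MCMC on this class require a number
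of steps exponential in $LR^2$. We determine how well the problem can be solved without paying this
factor. Let $b=(1-m/L)^2LR^2/4$. In every dimension, polynomially many Langevin steps, arranged
along a stochastic localization path, estimate $\log Z$ to within $b/2+\eps$ and produce a sample
within relative entropy $b+\eps$ of $p^*$. Both constants are optimal. Improving either by a fixed
factor requires $e^{\Omega(LR^2)}$ queries, and is NP-hard when $U$ is given by a program. Pooling
$N\le e^b$ independent runs replaces $b$ by $(\sqrt b-\sqrt{\log N}+O(1))^2$, and slightly more runs
give an accurate sampler that uses only polynomially many parallel rounds.
\end{abstract}

\section{Introduction}
We consider the tasks of sampling from, and normalizing, a density
\[
p^*(x)=\frac{e^{-U(x)}}{Z},\qquad Z=\int_{\R^d}e^{-U(x)}\,dx,
\]
where $\nabla U$ is $L$-Lipschitz, and is $m$-strongly monotone on pairs of points more than $R$
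apart (see Section~\ref{s:assumptions}).

For this class, \citet{cheng} proved that overdamped and underdamped Langevin MCMC converge in a
number of steps that is polynomial in the dimension and exponential in $LR^2$. Some exponential
factor is to be expected, because these chains must climb the barriers between the wells of $U$. As
a result, the guarantees say nothing about a feasible computation once $LR^2$ is moderately large.

This leaves a basic question: \emph{what accuracy can be guaranteed in time that is polynomial in
$LR^2$ as well?} It is not clear that the answer should be free of the dimension. Comparing $U$ with
quadratics, for instance, locates $\log Z$ only to within order $d\log(L/m)+LR^2$.

We show that the best accuracy does not grow with the dimension, and we find its leading constant.
The precise statements are Theorems~\ref{t:upper}--\ref{t:np}. The following is a summary.

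\begin{theorem}[informal]
Let $b=(1-m/L)^2LR^2/4$. With $\mathrm{poly}(d,L/m,LR^2,1/\eps)$ evaluations of $U$ and $\nabla U$,
one can estimate $\log Z$ to within $b/2+\eps$ and sample from a distribution $p$ with
$\KL(p\|p^*)\le b+\eps$. If $L/m$ is fixed and $d\ge LR^2$, then any algorithm that improves either
bound by a fixed factor makes $e^{\Omega(LR^2)}$ evaluations.
\end{theorem}

The corresponding threshold in $1$-Wasserstein distance, which is easier to establish, is
$(1-m/L)R$. We also treat larger budgets. Removing a fraction $\gamma$ of the error $b$ costs
$e^{\Theta(\gamma^2b)}$ queries, up to polynomial factors, and all of this exponential work can be
done in parallel.

\paragraph{Related work:}
The continuous-time theory for our class is due to \citet{eberle}. His contraction rate is governed
by the integral of the negative part of a curvature profile, and in our notation it is $e^{-b/4}$ up
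to polynomial factors. Our results give this integral a second meaning, as the error of the best
polynomial-time algorithm. The algorithmic bounds of \citet{cheng} and \citet{ma} are exponential in
$LR^2$. So is the number of rounds used by the parallel sampler of \citet{anari}, which scales with
the log-Sobolev constant.

Normalizing constants can be estimated efficiently under strong log-concavity \citep{ge}. Beyond
that case, \citet{guo} bound the cost of annealed importance sampling by the Wasserstein action of
the annealing path, which can be exponentially large. For Ising models, there is a literature on
additive approximation of $\log Z$ with guarantees that are tight up to constant factors
\citep[see][]{jain}. We are not aware of an earlier dimension-free polynomial-time guarantee for
$\log Z$ in the present setting.

The design of our algorithm is not new. Stochastic localization was introduced by \citet{eldan} and
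turned into a sampler by \citet{ams}. Its drift was estimated with inner Langevin chains by
\citet{huang} and \citet{grenioux}, and path weights were attached to samplers of this kind by
\citet{zhang}, \citet{guo} and \citet{davies}. The general analyses of these methods
\citep{huang,guo,kellermann} give useful bounds when the drift is estimated accurately. Here the
inner chains are stopped long before they mix. Our contribution is to bound the total effect of
their errors by $b$, and to show that no other method does better.

Our lower bounds hide mass in a random direction, which is a familiar device. \citet{chak} proves
exponential lower bounds under the related assumption that the Hessian is positive outside a fixed
ball. Closest to our construction is the hidden-cap family of \citet{zhou}, who study accurate
sampling under a log-Sobolev inequality. We use the same indistinguishability argument, with a well
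shaped to be as deep as the class allows. NP-hardness of sampling for general Lipschitz potentials
was shown by \citet{talwar}.

\section{Notation, definitions and assumptions}
We write $|\cdot|$ for the Euclidean norm, $x_+=\max\{x,0\}$, and $\varphi_t$ for the density of
$\cN(0,I/t)$. The letter $C$ denotes absolute constants.

\subsection{Assumptions on the potential $U$}\label{s:assumptions}
Fix $0<m<L$ and $R>0$, and put $\kappa=L/m$. The following are the assumptions of \citet{cheng}.
\begin{enumerate}[label=(A\arabic*)]
\item $U$ is continuously differentiable and $\nabla U$ is $L$-Lipschitz.
\item $\nabla U(0)=0$.
\item $\ip{\nabla U(x)-\nabla U(y),x-y}\ge m|x-y|^2$ whenever $|x-y|>R$.
\end{enumerate}
It costs nothing to allow finer information at short distances. A \emph{profile} is a concave
$L$-Lipschitz function $f:[0,R]\to\R$ that is positive somewhere and has $f(0)=0$ and $f(R)=-mR$.
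Let $\cU_f$ be the class of potentials that satisfy (A1)--(A3) and
\begin{enumerate}[label=(A\arabic*),start=4]
\item $\ip{\nabla U(x)-\nabla U(y),x-y}\ge -rf(r)$ whenever $r=|x-y|\le R$.
\end{enumerate}
We let $r_0$ be the positive zero of $f$, and define
\[
b:=\int_0^{r_0}f(r)\,dr,\qquad a:=-f'(R-)\in(m,L].
\]
For a unit vector $e$ and $r\le R$, Assumptions (A1) and (A3) show that
$\ip{\nabla U(y+re)-\nabla U(y),e}$ is at least $-Lr$ and at least $mR-L(R-r)$. Thus (A4) holds
automatically for
\[
f_0(r):=\min\{Lr,\;L(R-r)-mR\}.
\]
The class $\cU_{f_0}$ is therefore exactly the class defined by (A1)--(A3). For this profile,
\begin{equation}\label{e:default}
r_0=(1-1/\kappa)R,\qquad b=Lr_0^2/4,\qquad a=L.
\end{equation}

\subsection{Divergences and query cost}
We write $W_1,W_2$ for the Wasserstein distances and $\KL$ for relative entropy. For equivalent
probability measures $A,B$ and $\lambda\in[0,1]$, put
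\[
H_\lambda(A\|B):=\E_A\big[(dA/dB)^\lambda\big].
\]
A query at $x$ returns $U(x)$ and $\nabla U(x)$. The \emph{cost} of a randomized algorithm is its
expected number of queries, maximized over $\cU_f$. A quantity is \emph{polynomial} if it is bounded
by a fixed polynomial in $d$, $\kappa$, $LR^2$ and the inverse of the accuracy parameter at hand.

\section{Localized Langevin MCMC}\label{s:upper}
In this section we present the upper bounds. Suppose that $X\sim p^*$ is observed repeatedly through
independent Gaussian noise of covariance $I/\tau$. Given observations $o_1,\dots,o_i$, its
conditional law is $\pi_i\propto e^{-V_i}$, where
\begin{equation}\label{e:V}
V_i(x)=U(x)+\frac{t_i}2|x|^2-\ip{y_i,x},\qquad t_i=i\tau,\qquad y_i=\tau\sum_{j\le i}o_j .
\end{equation}
When $\tau$ is small, the next observation is nearly Gaussian and is centered at the mean $\bar x_i$
of $\pi_i$. Algorithm~\ref{alg} imitates this process. It replaces $\bar x_i$ by an average over
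short runs of the overdamped Langevin chain
\begin{equation}\label{e:ula}
x_{j+1}\sim\cN\big(x_j-h\nabla V(x_j),\,2hI\big).
\end{equation}
Throughout, $T=n\tau$ and $D^2=2(d+2LR^2+2)/m$. We let $c_i$ be the first iterate of gradient descent
on $V_i$, started at $0$ with step size $1/(L+T)$, at which $|\nabla V_i|\le\sqrt m$.

\begin{algorithm}[ht]
\caption{Localized Langevin MCMC}\label{alg}
\SetKwInOut{Input}{Input}
\Input{Outer parameters $\tau,n$, inner parameters $h,k,M$, and an oracle for $U$ and $\nabla U$.}
\For{$i=0,1,\dots,n-1$}{
Run $M$ independent copies of \eqref{e:ula} with $V=V_i$, each for $k$ steps from $c_i$\;
Let $\hat x_i$ be the projection of the average endpoint onto $\{x:|x-c_i|\le D\}$\;
Sample $o_{i+1}\sim\cN(\hat x_i,I/\tau)$\;
}
Sample $X\sim\cN(c_n,I/T)$\;
Return $X$ and
$\displaystyle \hZ=\frac{e^{-U(X)}}{\varphi_T(X-c_n)}\prod_{i=0}^{n-1}
\frac{\varphi_\tau(o_{i+1}-X)}{\varphi_\tau(o_{i+1}-\hat x_i)}$\;
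\end{algorithm}

\begin{theorem}\label{t:upper}
Let $0<\eps\le1$. The parameters of Algorithm~\ref{alg} can be chosen so that its cost is polynomial
and, for every $U\in\cU_f$, we have $\E\hZ=Z$ and
\[
\KL(\law(X)\|p^*)\le\log Z-\E\log\hZ\le b+\eps .
\]
Polynomially many runs yield an interval of length $b+3\eps$ that contains $\log Z$ with probability
at least $2/3$. In addition, if $f=f_0$, polynomially many steps of \eqref{e:ula} with $V=U$ reach a
law within $r_0+\eps/\sqrt L$ of $p^*$ in $W_2$.
\end{theorem}

The midpoint of the interval is the estimate of $\log Z$ promised in the introduction. Since each
sample comes with a weight, independent runs can also be pooled.

\begin{theorem}\label{t:parallel}
Let $(X_j,\hZ_j)_{j\le N}$ be independent runs of Algorithm~\ref{alg}, with the parameters that
Theorem~\ref{t:upper} prescribes for $\eps=1$. Let $\bar Z$ be the average of the $\hZ_j$, and choose
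an index $J$ with probability proportional to $\hZ_J$. Then
\[
\KL(\law(X_J)\|p^*)\le\log Z-\E\log\bar Z\le
G_N:=\Big(\big(\sqrt b-\sqrt{\log N}\big)_++8\Big)^2,
\]
and polynomially many repetitions yield an interval of length $G_N+1$ that contains $\log Z$ with
probability at least $2/3$. If $0<\delta<1$ and $\sqrt{\log N}\ge\sqrt b+2\sqrt{\log(7/\delta)}$, then
\[
\E|\bar Z/Z-1|\le\delta\qquad\text{and}\qquad\|\law(X_J)-p^*\|_{\mathrm{TV}}\le\delta .
\]
When the runs are executed in parallel, the expected number of rounds of queries is at most
$\mathrm{poly}(d,\kappa,LR^2)\,(1+\log N)$.
\end{theorem}

Thus accurate sampling needs only polynomially many rounds, even though a single Langevin chain may
stay in one well for an exponentially long time.

\subsection{An interpolation construction}
Let $Q$ be the law of the record $(\hat x_0,o_1,\dots,\hat x_{n-1},o_n,X)$ of one run. Let $P$ be the
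law of the same record when $X\sim p^*$ is drawn first, the $o_i$ are conditionally independent
$\cN(X,I/\tau)$ variables, and each $\hat x_i$ is computed from $o_1,\dots,o_i$ and fresh randomness
as in the algorithm. The kernels that generate the $\hat x_i$ are common to both laws, so
\begin{equation}\label{e:ratio}
dP/dQ=\hZ/Z .
\end{equation}
For $\theta\in[0,1]$, let $Q_\theta$ be the law obtained from $Q$ by centering each $o_{i+1}$ at
$(1-\theta)\hat x_i+\theta\bar x_i$. Then $Q_0=Q$, and $Q_1$ is close to $P$. The intermediate laws
are used only in the analysis.

\begin{lemma}\label{l:main}
Let $0<\eps_0\le1$. The parameters of Algorithm~\ref{alg} can be chosen so that
$T,1/\tau,1/h,k,M$ are polynomial and, for all $U\in\cU_f$ and $\theta,\lambda\in[0,1]$,
\begin{align*}
\log H_\lambda(Q_\theta\|Q)&\le\lambda(1+\lambda)\theta^2b+\eps_0,\\
\max\{\log H_\lambda(Q_\theta\|P),\ \log H_\lambda(P\|Q_\theta)\}
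&\le\lambda(1+\lambda)(1-\theta)^2b+\eps_0 .
\end{align*}
\end{lemma}

\subsection{Proof sketch}
Complete proofs are in Appendix~\ref{a:upper}. We explain here where the constant $b$ comes from.

Under synchronous coupling, two Langevin chains approach each other as long as the gradient is
strongly monotone at their current distance. This is the fast phase of the coupling in
\citet{cheng}. We use only this phase. After $t|x|^2/2$ is added to $U$, it continues down to the
radius
\begin{equation}\label{e:rho}
\rho(t):=\sup\{r\in(0,R]:f(r)>tr\},\qquad \sup\emptyset:=0 .
\end{equation}
A short run therefore finds $\bar x_i$ to within about $\rho(t_i)$, whichever well it settles in. An
error of this size in the mean of $o_{i+1}$ contributes $\tau\rho(t_i)^2/2$ to $\KL(Q\|P)$. Since
$f(r)/r$ is nonincreasing, Fubini's theorem evaluates the total:
\begin{equation}\label{e:layer}
\frac12\int_0^\infty\rho(t)^2\,dt
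=\int_0^Rr\int_0^\infty\mathbf 1\{f(r)>tr\}\,dt\,dr=\int_0^Rf(r)_+\,dr=b .
\end{equation}
For example, if $f=f_0$, then $\rho(t)=r_0/(1+t/L)$ for $0\le t<L$, and $\rho(t)=0$ afterwards.

For Theorem~\ref{t:parallel}, about $e^{\theta^2b}$ draws from $Q$ suffice to represent $Q_\theta$ by
importance sampling, and the divergence that remains between $Q_\theta$ and $P$ is at most about
$(1-\theta)^2b$.

\section{Lower bounds}\label{s:lower}
In this section we show that the constants in Theorem~\ref{t:upper} cannot be improved. For $q>1$
define
\[
\Delta(q):=b-r_0\sqrt{2a\log q}\,\Big(1+8R\sqrt{a/d}\Big).
\]

\begin{theorem}\label{t:lower}
Consider a randomized algorithm with cost at most $K\ge1$ on $\cU_f$.
\begin{enumerate}[label=(\roman*)]
\item If, for every $U\in\cU_f$, it returns an interval of length $\ell$ that contains $\log Z$ with
probability at least $2/3$, then $\ell\ge\Delta(4K)$.
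\item If it returns a point with law $p$, then $\KL(p\|p^*)\ge\Delta\big((K+1)(b+2)\big)-2$ for some
$U\in\cU_f$.
\item Let $f=f_0$ and $0<\gamma<1$. There is $c=c(\kappa,\gamma)>0$ such that, if $d\ge LR^2\ge1/c$
and $K\le e^{cLR^2}$, then $W_1(p,p^*)\ge(1-\gamma)r_0$ for some $U\in\cU_f$.
\end{enumerate}
These statements remain true if a query at $x$ reveals the entire germ of $U$ at $x$.
\end{theorem}

For $f=f_0$ and $d\ge LR^2$, Eq.~\eqref{e:default} gives $\Delta(q)\ge b-18\sqrt{2b\log q}$. Hence
Theorem~\ref{t:upper} is optimal up to a factor $1+o(1)$ among all algorithms of cost $e^{o(b)}$.

The theorems also describe larger budgets. Let $f=f_0$, fix $\kappa$ and $\gamma\in(0,1)$, and let
$b\to\infty$ with $d/b\to\infty$ and $\log d=o(b)$. The least cost $K$ of achieving interval length,
or relative entropy, $(1-\gamma)b$ then satisfies
\begin{equation}\label{e:tradeoff}
\frac{\gamma^2}8-o(1)\le\frac{\log K}b\le\big(1-\sqrt{1-\gamma}\big)^2+o(1).
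\end{equation}
For small $\gamma$, the two sides differ by a factor close to $2$. For the profiles
$f(r)=\min\{Lr,a(r_0-r)\}$ we have $ar_0^2=2(1+a/L)b$, and this factor becomes $1+a/L$.

The obstruction persists when the potential is given explicitly. By a \emph{program} for $U$ we mean
one that evaluates $U$ and $\nabla U$ at rational points, to any requested number of bits, in
polynomial time.

\begin{theorem}\label{t:np}
Fix rational numbers $\kappa>1$ and $\gamma\in(0,1)$, and let $L=1$ and $R=\sqrt d$. Unless
$\mathrm{NP}=\mathrm{RP}$, no randomized algorithm that is given a program for $U\in\cU_{f_0}$, and
runs in time polynomial in $d$ and the length of the program, can do either of the following for all
such inputs: return an interval of length $(1-\gamma)b$ that contains $\log Z$ with probability at
least $2/3$, or sample from a law $p$ with $\KL(p\|p^*)\le(1-\gamma)b$.
\end{theorem}

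\subsection{A hidden well construction}
Rescale space so that $a=1$, and hence $m<1\le L$. Define
\[
\omega(s):=\begin{cases}0,&s\le0,\\ s+f(s),&0\le s\le R,\\ (1-m)R,&s\ge R,\end{cases}
\qquad\qquad\Omega(s):=\int_0^s\omega(s')\,ds' .
\]
The function $s^2/2-\Omega(s)$ has slope $-f$ on $[0,R]$, so it descends by exactly $b$ between $0$
and $r_0$. We place this well along a unit vector $u$, and bend it so that it is confined to a cone.
For $0<\eta\le(1-m)/12$, put $\beta:=(1-\frac\eta{1-m})/(1+5\eta)$ and
\begin{gather*}
s_u(x):=\ip{u,x}-\eta\sqrt{|x|^2+R^2},\qquad \cC_u:=\{x\ne0:\ip{u,x}\ge\eta|x|\},\\
U_0(x):=\frac{1-\eta}2|x|^2,\qquad U_u(x):=U_0(x)-\beta\,\Omega(s_u(x)).
\end{gather*}
We write $Z_0,Z_u$ for the normalizing constants and $p_0^*,p_u^*$ for the densities.

\begin{lemma}\label{l:well}
The potentials $U_0$ and $U_u$ belong to $\cU_f$, and they agree in a neighborhood of every point
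outside $\cC_u$. Moreover,
\[
\log(Z_u/Z_0)\ge b-\eta r_0\big(\sqrt d+8R\big).
\]
\end{lemma}

\subsection{Proof sketch}
A fixed point lies in the cone of a random direction with probability at most $e^{-d\eta^2/2}$. With
$\eta\approx\sqrt{2\log K/d}$, an algorithm of cost $K$ is therefore unlikely to distinguish $U_u$
from $U_0$. By Lemma~\ref{l:well}, the concealment reduces the depth $b$ by only about
$r_0\sqrt{2\log K}$ in high dimension. For Theorem~\ref{t:np}, we let $u$ encode the satisfying
assignment of a formula, using a code that can be decoded from any point of $\cC_u$. The details are
in Appendix~\ref{a:lower}.

\section{Discussion}
We have identified the accuracy that polynomial-time algorithms can guarantee for potentials that are
strongly convex at large distances. The same integral $b$ arises in two ways. Integrating the profile
over distance gives the depth of a well that can be hidden. Integrating over localization time, as in
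Eq.~\eqref{e:layer}, gives the error accumulated by Langevin chains that have not mixed.

Two quantitative matters are not settled here. The bounds in Eq.~\eqref{e:tradeoff} determine the
exponent for large budgets only up to a constant factor. Also, we have made no attempt to reduce the
degree of the polynomial cost, which is large. Underdamped inner chains and an adaptive time grid
are natural ways to lower it.

\appendix
\section*{Appendix}
Appendix~\ref{a:upper} proves Lemma~\ref{l:main} and Theorems~\ref{t:upper} and~\ref{t:parallel}.
Appendix~\ref{a:lower} proves Lemma~\ref{l:well} and Theorems~\ref{t:lower} and~\ref{t:np}.
Appendix~\ref{a:aux} contains four auxiliary estimates used in Appendix~\ref{a:upper}. Rescaling
space leaves $b$, $\kappa$ and $LR^2$ unchanged and shifts $\log Z$ by a known constant. We may
therefore take $L=1$ in Appendices~\ref{a:upper} and~\ref{a:aux}, and $a=1$ in
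Appendix~\ref{a:lower}.

\section{Proofs for localized Langevin MCMC}\label{a:upper}
\subsection{Proof of Lemma~\ref{l:main}}
Note that $D\ge\max\{1,R,m^{-1/2}\}$. For a large absolute constant $C_1$, set
\[
T=C_1d/\eps_0^2,\qquad n=\lceil C_1T^2D^4/\eps_0\rceil,\qquad\tau=T/n .
\]
Then $\tau\le m$ and $\tau D^2\le\tau TD^4\le\eps_0/C_1$. In Step 1 we bound the errors
$e_i:=\hat x_i-\bar x_i$. In Step 2 we bound the contribution of each observation, in Step 3 that of
the final draw, and in Step 4 we combine these bounds.

\textbf{Step 1:} Put $\rho_i:=\rho(t_i-\tau)$, where Eq.~\eqref{e:rho} is used for all $t\ge-m$. If
$r=|x-y|>\rho_i$, then
\[
\ip{\nabla U(x)-\nabla U(y),x-y}\ge-(t_i-\tau)r^2 .
\]
This follows from (A4) when $r\le R$, and from (A3) and $\tau\le m$ when $r>R$. Thus
Lemma~\ref{l:ula} applies to $V_i$ with radius $\rho_i$, $\sigma=\tau$ and $\Lambda=1+T$. Since $\rho$
is nonincreasing and at most $R$, Eq.~\eqref{e:layer} gives
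\begin{equation}\label{e:sum}
\frac\tau2\sum_{i=0}^{n-1}\rho_i^2\le b+\tau R^2 .
\end{equation}

Condition on the record up to $o_i$. By Lemmas~\ref{l:moments} and~\ref{l:ula}, there are polynomial
values of $1/h$ and $k$, independent of the record, for which each endpoint has a law within
$\rho_i+\tau/(8D)$ of $\pi_i$ in $W_2$. The mean of an endpoint is then within this distance of
$\bar x_i$, and its second moment about $c_i$ is at most $9D^2$. Lemma~\ref{l:moments} also shows that
$|\bar x_i-c_i|\le D$, so the projection does not increase the error. With
$M=\lceil18D^2/\tau\rceil$ we obtain
\begin{equation}\label{e:err}
|e_i|\le2D,\qquad\E|e_i|^2\le\Big(\rho_i+\frac\tau{8D}\Big)^2+\frac{9D^2}M\le\rho_i^2+\tau .
\end{equation}
The expectation is over the inner chains only, so this holds under each of $P$ and $Q_\theta$.

\textbf{Step 2:} Given the record up to $\hat x_i$, the observation $o_{i+1}$ has law
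$\pi_i*\varphi_\tau$ under $P$, and law $\cN(\bar x_i+(1-\theta)e_i,I/\tau)$ under $Q_\theta$. Put
$\zeta=\theta$ for the pair $(Q_\theta,Q)$, and $\zeta=1-\theta$ for the pairs $(Q_\theta,P)$ and
$(P,Q_\theta)$. In each case, $H_\lambda$ of the two conditional laws is at most
\[
\exp\big(\lambda(1+\lambda)\zeta^2\tau|e_i|^2/2+C\tau^2D^4\big).
\]
For the first pair this is a Gaussian integral, and for the others it is Lemma~\ref{l:step}. Now
average over $\hat x_i$, using Eq.~\eqref{e:err} and $e^x\le1+x+x^2$ for $0\le x\le1$. Uniformly in
the earlier record, the result is at most
\begin{equation}\label{e:factor}
\exp\big(\lambda(1+\lambda)\zeta^2\tau\rho_i^2/2+C\tau^2D^4\big).
\end{equation}

\textbf{Step 3:} Given the rest of the record, $X$ has law $\pi_n$ under $P$, and law
$g=\cN(c_n,I/T)$ under every $Q_\theta$. We have $\pi_n/g=e^{-F}/\E_ge^{-F}$, where
\[
F(x)=V_n(x)-V_n(c_n)-\tfrac T2|x-c_n|^2,\qquad|F(x)|\le|x-c_n|+\tfrac12|x-c_n|^2 .
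\]
Writing $x=c_n+\xi/\sqrt T$, we get $2|F|\le\sqrt{d/T}+2|\xi|^2/\sqrt{dT}$, and so
$\E_ge^{2|F|}\le e^{5\sqrt{d/T}}$. By Jensen's inequality, for every $\alpha\in[-1,2]$,
\[
\E_g(\pi_n/g)^\alpha\le\big(\E_ge^{2|F|}\big)^2\le e^{10\sqrt{d/T}} .
\]
This bounds both $H_\lambda(\pi_n\|g)$ and $H_\lambda(g\|\pi_n)$.

\textbf{Step 4:} The integrand that defines $H_\lambda$ factors along the record, and each common
kernel for $\hat x_i$ appears in it with total exponent one. Integrate out $X$, then
$(\hat x_{n-1},o_n)$, and so on. By Step 3 and Eqs.~\eqref{e:sum} and~\eqref{e:factor},
\[
\log H_\lambda\le\lambda(1+\lambda)\zeta^2(b+\tau R^2)+C\tau TD^4+10\sqrt{d/T}
\le\lambda(1+\lambda)\zeta^2b+\eps_0,
\]
provided that $C_1$ is large enough. \qed

\subsection{Proof of Theorem~\ref{t:upper}}
Let $w=\hZ/Z$. By Eq.~\eqref{e:ratio}, $\E w=1$ and $-\E\log w=\KL(Q\|P)$. The latter is at least
$\KL(\law(X)\|p^*)$ by the data processing inequality. Apply Lemma~\ref{l:main} with $\theta=0$,
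$\lambda=\eps/(2+2b)$ and $\eps_0=\lambda\eps/2$. Jensen's inequality gives
\[
\KL(Q\|P)\le\lambda^{-1}\log H_\lambda(Q\|P)\le(1+\lambda)b+\eps_0/\lambda\le b+\eps .
\]
Since $b\le R^2$, the parameters are polynomial, and by Lemma~\ref{l:cost} so is the cost.

Next, for $\lambda=1/(1+b)$, Lemma~\ref{l:main} gives $\E w^{-\lambda}\le e^3$, while
$\E w^\lambda\le1$. It follows that
\begin{equation}\label{e:var}
\E(\log w)^2\le C(1+b)^2 .
\end{equation}
Let $A$ be the average of $\log\hZ$ over $\lceil C(1+b)^2/\eps^2\rceil$ runs. By Chebyshev's
inequality, $\log Z\in[A-\eps,A+b+2\eps]$ with probability at least $2/3$.

Finally, let $f=f_0$, so that $-f(r)=r-r_0$ on $[r_0,R]$. Lemma~\ref{l:ula} applies to $U$ with
radius $r_0+\eps/2$, $\sigma=\min\{m,\eps/(2R)\}$ and starting point $0$. Together with
Lemma~\ref{l:moments}, it gives the bound in $W_2$. \qed

\subsection{Proof of Theorem~\ref{t:parallel}}
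We combine Lemma~\ref{l:main} with the truncation argument of \citet{cd} and an identity of
\citet{domke}. A bar denotes an average over the $N$ runs, so that $\bar w=\bar Z/Z$.

\textbf{Step 1:} Let $A$ be the joint law of the $N$ records and $J$. Let $B$ be the law under which
$J$ is uniform, record $J$ has law $P$, and the other records independently have law $Q$. Then
\[
\frac{dB}{dA}=\frac{w_J/N}{w_J/(N\bar w)}=\bar w,
\]
and $X_J\sim p^*$ under $B$. Hence
\begin{equation}\label{e:resample}
\KL(\law(X_J)\|p^*)\le-\E\log\bar w,\qquad\|\law(X_J)-p^*\|_{\mathrm{TV}}\le\E|\bar w-1| .
\end{equation}

\textbf{Step 2:} Fix $\ell>0$ and put $\Gamma_\zeta:=\exp\big((\zeta\sqrt b+\sqrt{2\ell})^2\big)$.
Suppose that two laws $\mu,\nu$ satisfy
$\log H_\lambda(\mu\|\nu)\le\lambda(1+\lambda)\zeta^2b+1$ for all $\lambda\in[0,1]$. Markov's
inequality with $\lambda=\min\{1,\sqrt{\ell/(\zeta^2b)}\}$ gives
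\begin{equation}\label{e:tail}
\mu\big(d\mu/d\nu>\Gamma_\zeta\big)
\le\exp\big(1+\lambda^2\zeta^2b-\lambda(2\zeta\sqrt{2b\ell}+2\ell)\big)\le e^{1-\ell}.
\end{equation}
Note also that
\begin{equation}\label{e:enough}
\Gamma_\zeta/N\le e^{-2\ell}\quad\text{whenever}\quad\sqrt{\log N}\ge\zeta\sqrt b+2\sqrt\ell .
\end{equation}
Apply these bounds to $(P,Q)$ with $\zeta=1$ and $\ell=\log(7/\delta)$. The variable
$w\mathbf 1\{w>\Gamma_1\}$ has mean at most $e^{1-\ell}$ under $Q$, and $w\mathbf 1\{w\le\Gamma_1\}$
has variance at most $\Gamma_1$. Under the stated condition on $N$, we conclude that
$\E|\bar w-1|\le2e^{1-\ell}+e^{-\ell}\le\delta$.

\textbf{Step 3:} Now let $N$ and $\ell$ be arbitrary. Define $\theta\in[0,1]$ by
$\theta\sqrt b=\min\{\sqrt b,(\sqrt{\log N}-2\sqrt\ell)_+\}$, and set
\[
v:=\frac{dQ_\theta}{dQ}\,\mathbf 1\Big\{\frac{dQ_\theta}{dQ}\le\Gamma_\theta,\
\frac{dQ_\theta}{dP}\le\Gamma_{1-\theta}\Big\}.
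\]
Then $w\ge v/\Gamma_{1-\theta}$, and Eq.~\eqref{e:tail} gives $1-2e^{1-\ell}\le\E_Qv\le1$. If
$\theta>0$, then $\mathrm{Var}(\bar v)\le\Gamma_\theta/N\le e^{-2\ell}$ by Eq.~\eqref{e:enough}. If
$\theta=0$, then $v\le1$. In both cases $\E|\bar v-1|\le7e^{-\ell}$, so $\bar v\ge1/2$ with
probability at least $1-14e^{-\ell}$.

Put $x=(\sqrt b-\sqrt{\log N})_+$. Since $(1-\theta)\sqrt b\le x+2\sqrt\ell$, we have shown that, for
every $\ell>0$,
\[
\Pr\big(-\log\bar w>\log2+(x+4\sqrt\ell)^2\big)\le14e^{-\ell}.
\]
Thus $-\log\bar w$ is stochastically dominated by $\log2+(x+4\sqrt{S+\log14})^2$, where $S$ is a
standard exponential variable. This expression is concave in $S$, so
\[
-\E\log\bar w\le\log2+\big(x+4\sqrt{1+\log14}\big)^2\le(x+8)^2=G_N .
\]
The sampling guarantees follow from Eq.~\eqref{e:resample}. By convexity,
$\E\bar w^{-\lambda}\le\E w^{-\lambda}$, so Eq.~\eqref{e:var} also holds for $\bar w$, and the
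interval is obtained as before. The bound on the number of rounds follows from Lemma~\ref{l:cost},
because the largest squared norm among $nN$ standard Gaussian vectors has expectation at most
$C(d+\log(nN))$. \qed

\section{Proofs of the lower bounds}\label{a:lower}
\subsection{Proof of Lemma~\ref{l:well}}
Since $f$ is concave and $f'\ge-1$, the function $\omega$ is nondecreasing on $\R$ and concave on
$[0,\infty)$. Therefore, for $r\ge0$ and real $s,s'$,
\begin{equation}\label{e:omega}
|\omega(s)-\omega(s')|\le\omega(|s-s'|),\quad\omega((1+\eta)r)\le(1+\eta)\omega(r),\quad
\omega(r)\ge(1-m)\min\{r,R\}.
\end{equation}
We also have $r_0=\omega(r_0)\le(1-m)R$ and $b\le r_0^2/2$.

\textbf{Membership in the class.} Concavity gives $f(r)\ge-mr$. As $m\le1-\eta\le L$, it follows that
$U_0\in\cU_f$. Outside $\cC_u$ we have $s_u<0$. This proves the claim about neighborhoods, and it
gives (A2) for $U_u$.

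Let $\nu(x)=\sqrt{|x|^2+R^2}$, so that $|\nabla\nu|\le1$ and $0\preceq\nabla^2\nu\preceq I/R$. The
gradient of $\Omega\circ s_u$ is $G=\omega(s_u)(u-\eta\nabla\nu)$. For $r=|x-y|$,
Eq.~\eqref{e:omega} gives
\[
|G(x)-G(y)|\le(1+\eta)^2\omega(r)+\eta(1-m)R\min\{r/R,2\}\le(1+5\eta)\omega(r).
\]
By the choice of $\beta$,
\[
\frac{\ip{\nabla U_u(x)-\nabla U_u(y),x-y}}r\ge(1-\eta)r-\omega(r)+\frac{\eta\,\omega(r)}{1-m}.
\]
For $r\le R$, the right side is at least $r-\omega(r)=-f(r)$. For $r>R$, it equals
$(1-\eta)r-(1-m-\eta)R\ge mr$. This proves (A3) and (A4).

The gradient of $U_u$ is Lipschitz, and (A4) together with $f(r)\le Lr$ shows that
$\nabla^2U_u\succeq-LI$ almost everywhere. In the other direction, almost everywhere,
\[
\nabla^2U_u=(1-\eta)I-\beta\omega'(s_u)\nabla s_u\nabla s_u^\top+\beta\eta\,\omega(s_u)\nabla^2\nu
\preceq I\preceq LI .
\]
This proves (A1).

\textbf{The mass of the well.} The convex function $\Omega$ lies above its tangent at $r_0$, that is,
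$\Omega(s)\ge b-r_0^2/2+r_0s$. Insert this in $Z_u/Z_0=\E_{p_0^*}e^{\beta\Omega(s_u)}$, complete the
square, and apply Jensen's inequality. This gives
\[
\log\frac{Z_u}{Z_0}\ge\beta\Big(b-\frac{r_0^2}2\Big)+\frac{\beta^2r_0^2}{2(1-\eta)}
-\beta\eta r_0\,\E\nu(Y),\qquad Y\sim\cN\Big(\frac{\beta r_0u}{1-\eta},\frac I{1-\eta}\Big).
\]
The first two terms sum to at least $b-(1-\beta)r_0^2$, and
$1-\beta\le6\eta/(1-m)\le6\eta R/r_0$. Since $\beta\le1-\eta$, we also have
$\beta\,\E\nu(Y)\le\sqrt{d+r_0^2+R^2}\le\sqrt d+2R$. The claim follows. \qed

\subsection{Proof of Theorem~\ref{t:lower}}
Given $q>1$, set $\eta=\sqrt{2\log q/d}$, so that $\Delta(q)=b-\eta r_0(\sqrt d+8R)$. If
$\eta>(1-m)/12$, then $8\eta r_0R>2r_0^2/3>b$, and the bounds in (i) and (ii) are trivial. We may
therefore use Lemma~\ref{l:well}, which gives
\begin{equation}\label{e:mass}
\log(Z_u/Z_0)\ge\Delta(q),\qquad p_u^*(\R^d\setminus\cC_u)\le Z_0/Z_u\le e^{-\Delta(q)} .
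\end{equation}
For a uniformly random unit vector $u$ and a fixed $x$, the spherical cap bound
\citep[Lemma 2.2]{ball} gives $\Pr(x\in\cC_u)\le e^{-d\eta^2/2}=1/q$. The run of the algorithm on
$U_0$ does not depend on $u$. Hence there is a $u$ for which this run queries $\cC_u$ with probability
at most $K/q$. Outside this event, the runs on $U_0$ and $U_u$ with the same random seed are
identical. For a sampler, we count the output as one more query. We then obtain a $u$ for which the
output law $p$ on $U_u$ satisfies
\begin{equation}\label{e:miss}
p(\cC_u)\le(K+1)/q .
\end{equation}

\textbf{Part (i).} Take $q=4K$. With probability at least $3/4-2/3>0$, the two runs are identical and
both are correct. A single interval then contains both $\log Z_0$ and $\log Z_u$.

\textbf{Part (ii).} Take $q=(K+1)(b+2)$, and assume that $\Delta(q)\ge0$. By data processing and
Eq.~\eqref{e:mass},
\begin{equation}\label{e:kl}
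\KL(p\|p_u^*)\ge\big(1-p(\cC_u)\big)\Delta(q)-\log2 .
\end{equation}
By Eq.~\eqref{e:miss} and $\Delta(q)\le b$, this is at least $\Delta(q)-2$.

\textbf{Part (iii).} Here $L=1$. Put $\delta=\gamma/4$ and $q=(K+1)/\delta$. The hypotheses give
$\log q\le cR^2(1+\log(2/\delta))$ and $d\ge R^2$. For small enough $c=c(\kappa,\gamma)$, we therefore
have
\[
\eta\le\min\{\delta,(1-m)/12\},\qquad b-\Delta(q)\le\delta^2r_0^2/4,\qquad
(1+r_0)e^{-\delta^2r_0^2/4}\le\delta .
\]
Let $r_1=(1-\delta)r_0$. For $z\le r_1$, we have
$\beta\Omega(z)\le(1-\eta)z_+^2/2+b-\delta^2r_0^2/2$. Under $p_0^*$, the variable
$z=\ip{u,x}\ge s_u(x)$ has law $\cN(0,1/(1-\eta))$. Integrating separately over $z<0$,
$0\le z\le r_1$ and $z>r_1$ gives
\[
p_u^*(s_u\le r_1)\le e^{-\Delta(q)}\,\E e^{\beta\Omega(\min\{z,r_1\})}
\le(1+r_0)\,e^{b-\Delta(q)-\delta^2r_0^2/2}\le\delta .
\]
The function $\min\{(s_u)_+,r_0\}$ is $(1+\eta)$-Lipschitz and vanishes outside $\cC_u$. Its mean is
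at least $(1-\delta)^2r_0$ under $p_u^*$, and at most $\delta r_0$ under $p$. Hence
$W_1(p,p_u^*)\ge(1-3\delta)r_0/(1+\eta)\ge(1-\gamma)r_0$. \qed

\subsection{Proof of Theorem~\ref{t:np}}
Take $\eta=\gamma(1-m)/72$. Since $R=\sqrt d$ and $b=r_0^2/4$, Lemma~\ref{l:well} gives
$\log(Z_u/Z_0)\ge(1-\gamma/2)b$. We use two known results.
\begin{enumerate}
\item If satisfiability of formulas with at most one satisfying assignment can be decided in
randomized polynomial time, then $\mathrm{NP}=\mathrm{RP}$ \citep{vv}.
\item For fixed $\eta>0$ there are polynomial-time computable codes
$E:\{0,1\}^k\to\{\pm1\}^d$, with $k\le d\le\mathrm{poly}(k)$, such that all messages $v$ with
$\ip{E(v),w}\ge\eta^2d/4$ can be listed in polynomial time from any $w\in\{\pm1\}^d$
\citep{gs}.
\end{enumerate}
Consider a formula in $k$ variables with at most one satisfying assignment. If $v$ satisfies it, let
$U=U_u$ with $u=E(v)/\sqrt d$. If it is unsatisfiable, let $U=U_0$.

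We claim that $v$ can be recovered from any $x\in\cC_u$. Scale $x$ so that $|x|^2=d$, and hence
$\ip{E(v),x}\ge\eta d$. Write $x=\int_0^\infty w^t\,dt$, where
$w^t_j=\mathrm{sign}(x_j)\mathbf 1\{|x_j|>t\}$. The range $t>2/\eta$ contributes at most
$\sum_j|x_j|\mathbf 1\{|x_j|>2/\eta\}\le\eta d/2$ to the inner product. Thus
$\ip{E(v),w^t}\ge\eta^2d/4$ for some $t\le2/\eta$. Replace the zeros of $w^t$ either all by $+1$ or
all by $-1$. One of these two choices preserves the inequality. As $t$ varies, there are at most
$2(d+1)$ such words. Decoding all of them and testing the candidates against the formula recovers $v$.

This gives a program for $U$ that can be written down from the formula alone. On input $x$, it runs
the recovery procedure. If it finds a satisfying assignment, it evaluates $U_u$ and its gradient.
Otherwise $U=U_0$ near $x$, and it evaluates $U_0$ and its gradient.

A correct interval of length $(1-\gamma)b$ contains the known number $\log Z_0$ if the formula is
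unsatisfiable. Otherwise it misses this number by at least $\gamma b/2$. So such an interval decides
satisfiability. If instead $\KL(p\|p_u^*)\le(1-\gamma)b$, the argument for Eq.~\eqref{e:kl} gives
$p(\cC_u)\ge\gamma/2-(\log2)/b$. For large $k$, a constant number of samples then reveals $v$ with
probability at least $2/3$. \qed

\section{Bounding moments, discretization error and cost}\label{a:aux}
\begin{lemma}\label{l:moments}
Let $V(x)=U(x)+t|x|^2/2-\ip{y,x}$ with $t\ge0$, and suppose that $|\nabla V(c)|\le\sqrt m$. If $X$
has density proportional to $e^{-V}$, then $\E|X-c|^{2j}\le j!\,D^{2j}$ for all integers $j\ge0$.
\end{lemma}
\begin{proof}
Write $r=|x-c|$. By (A1) and (A3),
\[
\ip{\nabla V(x),x-c}\ge mr^2-2R^2-\sqrt m\,r\ge\tfrac m2r^2-2R^2-\tfrac12 .
\]
Integration by parts gives $\E[r^{2j}\ip{\nabla V(X),X-c}]=(d+2j)\E r^{2j}$. Therefore
\[
\E r^{2j+2}\le\tfrac2m\big(d+2j+2R^2+\tfrac12\big)\E r^{2j}\le(j+1)D^2\,\E r^{2j}. \qedhere
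\]
\end{proof}

\begin{lemma}\label{l:ula}
Let $\nabla V$ be $\Lambda$-Lipschitz, let $\sigma>0$, and suppose that
$\ip{\nabla V(x)-\nabla V(y),x-y}\ge\sigma|x-y|^2$ whenever $|x-y|>\varrho$. Let
$\pi\propto e^{-V}$. If $h\le\sigma/\Lambda^2$, the chain \eqref{e:ula} started at $c$ satisfies
\[
W_2(\law(x_k),\pi)\le(1+h\Lambda)\varrho+e^{-kh\sigma/2}\big(\E_\pi|X-c|^2\big)^{1/2}
+\frac{2\Lambda\sqrt{2hd}}\sigma .
\]
\end{lemma}
\begin{proof}
Couple the chain synchronously with the stationary diffusion $dY_s=-\nabla V(Y_s)ds+\sqrt2\,dB_s$.
The difference $z_j=x_j-Y_{jh}$ satisfies $z_{j+1}=z_j'+E_j$, where
\[
z_j'=z_j-h\big(\nabla V(x_j)-\nabla V(Y_{jh})\big),\qquad
E_j=\int_{jh}^{(j+1)h}\big(\nabla V(Y_s)-\nabla V(Y_{jh})\big)ds .
\]
By reversibility and the spectral theorem, $\E(g(Y_s)-g(Y_0))^2\le2s\,\E_\pi|\nabla g|^2$ for each
coordinate function $g$. Hence $\E|Y_s-Y_0|^2\le2sd$ and $\|E_j\|_{L^2}\le h\Lambda\sqrt{2hd}$.

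If $|z_j|>\varrho$, then $|z_j'|^2\le(1-2h\sigma+h^2\Lambda^2)|z_j|^2\le(1-h\sigma/2)^2|z_j|^2$.
Otherwise $|z_j'|\le(1+h\Lambda)\varrho$. In both cases, $u_j:=(|z_j|-(1+h\Lambda)\varrho)_+$
satisfies
\[
u_{j+1}\le(1-h\sigma/2)u_j+|E_j| .
\]
Take $L^2$ norms and sum the geometric series.
\end{proof}

\begin{lemma}\label{l:step}
Let $\pi$ have mean $\bar x$ and satisfy the moment bounds of Lemma~\ref{l:moments}. Put
$p=\pi*\varphi_\tau$ and $g_v=\cN(\bar x+v,I/\tau)$. If $\tau D^2$ is below a small absolute
constant, $|v|\le2D$ and $\lambda\in[0,1]$, then
\[
\max\{H_\lambda(p\|g_v),H_\lambda(g_v\|p)\}\le
\exp\big(\lambda(1+\lambda)\tau|v|^2/2+C\tau^2D^4\big).
\]
\end{lemma}
\begin{proof}
The two quantities are $\int p^\alpha g_v^{1-\alpha}$ for $\alpha=1+\lambda$ and $\alpha=-\lambda$.
In both cases $\alpha(\alpha-1)=\lambda(1+\lambda)$. Put $\chi=p/g_0$ and $v'=(1-\alpha)v$, so that
$|v'|\le4D$. Completing the square gives
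\[
\int p^\alpha g_v^{1-\alpha}=e^{\lambda(1+\lambda)\tau|v|^2/2}\,\E_{g_{v'}}\chi^\alpha .
\]
Let $Y,Y'$ be independent copies of $X-\bar x$, where $X\sim\pi$. Then
$\chi(\bar x+z)=\E e^{\tau\ip{z,Y}-\tau|Y|^2/2}$. Since $\E Y=0$, Jensen's inequality gives
$\chi\ge e^{-\tau D^2/2}\ge1/2$. Gaussian integration gives
\[
\E_{g_{v'}}\chi=\E e^{\tau\ip{v',Y}}\ge1,\qquad\E_{g_{v'}}\chi^2=\E e^S,\qquad
S:=\tau\ip{Y,Y'}+\tau\ip{v',Y+Y'} .
\]
Here $\E S=0$ and $|S|\le C\tau(D^2+|Y|^2+|Y'|^2)$. The moment bounds imply that
$\E e^{|Y|^2/(4D^2)}\le C$. Therefore
\[
\E_{g_{v'}}\chi^2\le1+\E\big[S^2e^{|S|}\big]\le1+C\tau^2D^4 .
\]
Next, $1/\chi=2-\chi+(\chi-1)^2/\chi$. Using $\chi\ge1/2$ and $\E_{g_{v'}}\chi\ge1$, we obtain
\[
\E_{g_{v'}}\chi^{-1}\le1+2\big(\E_{g_{v'}}\chi^2-1\big)\le1+C\tau^2D^4 .
\]
Jensen's inequality extends these two bounds to $\alpha\in[1,2]$ and $\alpha\in[-1,0]$.
\end{proof}

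\begin{lemma}\label{l:cost}
Write $o_{i+1}=\hat x_i+\xi_{i+1}/\sqrt\tau$, where the $\xi_i$ are standard Gaussian. With polynomial
parameters, Algorithm~\ref{alg} makes at most a polynomial multiple of $1+\max_i|\xi_i|^2$ queries.
\end{lemma}
\begin{proof}
The inner chains use $nMk$ queries, so only the gradient descent needs to be counted. By (A2),
$\nabla V_i(0)=-y_i$. If $|c_i|>R$, then (A3) gives $(m+t_i)|c_i|\le|y_i|+\sqrt m$. In all cases,
therefore, $|\hat x_i|\le|y_i|/(m+t_i)+2D$. Since $y_{i+1}=y_i+\tau\hat x_i+\sqrt\tau\,\xi_{i+1}$,
\[
\frac{|y_{i+1}|}{m+t_{i+1}}\le\frac{|y_i|}{m+t_i}+\frac{2\tau D+\sqrt\tau\,|\xi_{i+1}|}m .
\]
Thus every $|y_i|$ is at most a polynomial multiple of $1+\max_j|\xi_j|$.

Integrating (A1)--(A3) along rays gives $U(x)-U(0)\ge m|x|^2/2-R^2$, and so
$V_i(0)-\inf V_i\le|y_i|^2/(2m)+R^2$. Each descent step taken from a point with
$|\nabla V_i|>\sqrt m$ lowers $V_i$ by at least $m/(2+2T)$. This bounds the number of steps as
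claimed.
\end{proof}

\end{document}
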